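# A Diagonal Proof of Convergence for a Predictor Corrector Method in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Lin and Saigal for a feasible predictor corrector method in semidefinite programming. The method starts in the Frobenius neighborhood of radius $0.4$ of the central path and uses a predictor step length $0<\alpha\le 1/(8\sqrt n)$. The theorem states that the iterates stay in this neighborhood and that each iteration multiplies the duality gap by $1-\alpha$. Our proof diagonalizes the dual slack together with its search direction. A step then acts on the diagonal of the primal matrix as a Newton step of linear programming, and multiplies every other entry by an explicit number. Scalar estimates replace the symmetrization inequality and the matrix product bounds of earlier proofs. We also recover the bounds of Lin and Saigal for their two modified methods, with their radius $0.1$.

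**Key words:** Semidefinite programming, Interior point methods, Predictor corrector method, Simultaneous diagonalization.

**Abbreviated title:** A diagonal proof of convergence

## 1 Introduction

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, and write $A\bullet B=\operatorname{trace}(A^TB)$. We study the semidefinite program

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0. \tag{2}$$

After deleting redundant constraints, we may take the $A_i$ to be linearly independent. For symmetric $X$ and $S\succ0$ with $X\bullet S>0$, put

$$t=\frac{X\bullet S}{n},\qquad E=S^{1/2}XS^{1/2}-tI,\qquad \delta=\frac{\|E\|_F}{t}. \tag{3}$$

The neighborhood $N(t_0,\beta)$ consists of the feasible triples $(X,y,S)$ with $X,S\succ0$, $t\le t_0$ and $\delta\le\beta$.

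Lin and Saigal [6] follow this neighborhood using the direction of Helmberg, Rendl, Vanderbei and Wolkowicz [3], Kojima, Shindoh and Hara [5], and Monteiro [8]. Polynomial convergence of a short step method was proved in [5], and Monteiro [8] simplified the proof. Zhang [14], Potra and Sheng [11], and Kojima, Shida and Shindoh [4] studied related predictor corrector methods. Monteiro [9] and Monteiro and Tsuchiya [10] extended the analysis to whole families of directions.

The simplest earlier argument known to us is Monteiro's, which [6] also follows. It has three parts. First, the new error is transferred to the scaling of the old iterate by the inequality

$$\|A\|_F\le\tfrac12\|BAB^{-1}+(BAB^{-1})^T\|_F\qquad(A\text{ symmetric},\ B\text{ nonsingular}). \tag{4}$$

Second, the scaled primal and dual directions, and their product, are bounded in norm. Third, a separate estimate or a continuity argument shows that the new iterate is positive definite.

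In this paper we prove the main result of [6], its Theorem 12, by reducing a step to linear programming. We choose coordinates *after* the direction has been computed, so that the old and the new dual slack are both diagonal. The new error can then be read off entry by entry. In place of (4) we need only $\sqrt{ab}\le(a+b)/2$. No norm of the primal direction or of a product of directions is estimated, and definiteness of the new primal matrix follows from the error bound. The proof keeps the constants of [6] and uses no outside result beyond the spectral theorem.

Several ingredients are old. The scale invariance of the direction is well known; see Todd, Toh and Tütüncü [12]. The eigenvalues of $S^{-1/2}\Delta S\,S^{-1/2}$ are routinely used to compute step lengths, as in Alizadeh, Haeberly and Overton [1]. Our estimate of the diagonal is the standard one of linear programming; see Mizuno, Todd and Ye [7] and Wright [13, Chapter 5]. Our contribution is the splitting of a step in Lemma 2 and the proof built on it, which we have not seen elsewhere.

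Section 2 describes the method, and section 3 derives the splitting. Section 4 applies it to the two steps and proves the main theorem. Section 5, on which the main theorem does not depend, treats the two modified methods of [6].

## 2 The Method

Let $(X,y,S)$ be feasible with $X,S\succ0$. A *step with right hand side $R$* solves

$$A_i\bullet\Delta X=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad \Delta X\,S+X\Delta S=R, \tag{5}$$

where $\Delta X$ need not be symmetric, and moves to

$$X^+=X+\tfrac12(\Delta X+\Delta X^T),\qquad y^+=y+\Delta y,\qquad S^+=S+\Delta S. \tag{6}$$

We write $t^+,E^+,\delta^+$ for the quantities (3) at the new point. Since (5) is linear, a step length can be absorbed into $R$, and the method of [6] reads as follows.

**Step 0** Take $(X_0,y^0,S_0)\in N(t_0,\beta)$, where $t_0=X_0\bullet S_0/n$, and let $k=0$.

**Step 1** *Predictor.* From $(X_k,y^k,S_k)$ take the step with $R=-\alpha X_kS_k$. Call the result $(\bar X_k,\bar y^k,\bar S_k)$, and let $\bar t_k=\bar X_k\bullet\bar S_k/n$.

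**Step 2** *Corrector.* From $(\bar X_k,\bar y^k,\bar S_k)$ take the step with $R=\bar t_kI-\bar X_k\bar S_k$. Call the result $(X_{k+1},y^{k+1},S_{k+1})$, and let $t_{k+1}=X_{k+1}\bullet S_{k+1}/n$.

**Step 3** Increase $k$ by one and return to Step 1.

The $A_i$ are symmetric, so the first two equations of (5) show that $\Delta S$ is symmetric, that (6) preserves the equality constraints, and that

$$\operatorname{trace}(\Delta X\,\Delta S)=0. \tag{7}$$

Moreover, the eigenvalues of $S^{1/2}XS^{1/2}$ in (3) are at least $(1-\delta)t$. Hence

$$S^+\succ0,\quad t^+>0,\quad \delta^+<1\qquad\text{imply}\qquad X^+\succ0. \tag{8}$$

## 3 Basic Results

In this section $X,S\succ0$, and we consider any solution of (5) with

$$R=\tau tI-\theta XS.$$

The predictor has $(\tau,\theta)=(0,\alpha)$, and the corrector has $(\tau,\theta)=(1,1)$. We first choose the coordinates.

**Lemma 1** *There is a change of variables after which*

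$$t=1,\qquad S=I,\qquad \Delta S=\operatorname{diag}(z_1,\dots,z_n).$$

*It preserves the last equation of (5), the relations (6) and (7), positive definiteness, and the numbers $\delta$, $\delta^+$ and $t^+/t$.*

**Proof:** Choose an orthogonal $Q$ such that $Q^TS^{-1/2}\Delta S\,S^{-1/2}Q$ is diagonal, and let $P=Q^TS^{1/2}$. Apply $B\mapsto PBP^T/t$ to $X,\Delta X,X^+$, and apply $B\mapsto P^{-T}BP^{-1}$ to $S,\Delta S,S^+$. This gives the stated form. Both maps are linear, commute with transposition and preserve definiteness. Every product $M$ of a primal matrix by a dual matrix becomes $PMP^{-1}/t$. The remaining claims follow, since $nt=\operatorname{trace}(XS)$ and $\delta^2=\operatorname{trace}\big((XS/t-I)^2\big)$. ■

From now on we use these coordinates. Thus $X=I+E$ and $\|E\|_F=\delta$. Put

$$x_i=X_{ii},\qquad u_i=\Delta X_{ii},\qquad h_{ij}=\frac{z_i+z_j}{2},\qquad w=\sum_{i=1}^n\frac{(\tau-\theta x_i)^2}{x_i}.$$

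The $x_i$ are positive, are at least $1-\delta$, and sum to $n$. We write $\|z\|$ for the Euclidean norm of $z$.

**Lemma 2** *The step has the following properties.*

1. $t^+=1+\tau-\theta$.
2. $\sum_i x_iz_i^2\le w$ *and* $\sum_i|u_iz_i|\le w/2$.
3. *If $\|z\|<1$ and $t^+>0$, then $S^+\succ0$ and*

$$E^+_{ii}=(1-\theta)E_{ii}+u_iz_i,\qquad |E^+_{ij}|\le|1-\theta-h_{ij}|\,(1+h_{ij})\,|E_{ij}|\quad(i\ne j).$$

**Proof:** The last equation of (5), together with (7), says that

$$u_i+x_iz_i=\tau-\theta x_i,\qquad \sum_iu_iz_i=0,\qquad \Delta X_{ij}=-(\theta+z_j)E_{ij}\quad(i\neq j). \tag{9}$$

The first two relations are those of a Newton step in linear programming. Since $S^+=\operatorname{diag}(1+z_i)$, we get

$$X^+_{ii}S^+_{ii}=\tau+(1-\theta)x_i+u_iz_i,\qquad X^+_{ij}=(1-\theta-h_{ij})E_{ij}\quad(i\ne j). \tag{10}$$

Averaging the first formula over $i$ gives part 1.

Square the first relation of (9), divide by $x_i$ and sum. The cross terms sum to zero, so

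$$w=\sum_i\Big(\frac{u_i^2}{x_i}+x_iz_i^2\Big).$$

Each summand is at least $x_iz_i^2$ and at least $2|u_iz_i|$. This gives part 2.

If $\|z\|<1$, the diagonal matrix $S^+$ is positive definite. Then $E^+_{ii}=X^+_{ii}S^+_{ii}-t^+$, and $E^+_{ij}=\sqrt{(1+z_i)(1+z_j)}\,X^+_{ij}$ for $i\ne j$. The square root is at most $1+h_{ij}$, so (10) gives part 3. ■

The lemma also shows that every step exists. For $R=0$, that is $\tau=\theta=0$, part 2 gives $z=0$, and hence $\Delta S=0$, $\Delta X=0$ and $\Delta y=0$. The square linear system (5) therefore has exactly one solution for every $R$.

## 4 Analysis and Convergence of the Method

We now apply Lemma 2 once to each step.

### 4.1 The Predictor Step

**Lemma 3** *Let $\delta\le0.4$ and $0<\alpha\le1/(8\sqrt n)$. After the predictor step, $t^+=(1-\alpha)t$, $X^+,S^+\succ0$ and $\delta^+\le0.411$.*

**Proof:** Here $t^+=1-\alpha$ and $w=\alpha^2\sum_ix_i=n\alpha^2\le1/64$. Thus $0.6\|z\|^2\le1/64$, and $\|z\|<1/6$. The numbers $1-\alpha-h_{ij}$ and $1+h_{ij}$ are therefore positive. Their sum is $2-\alpha$, so their product is at most $(1-\alpha/2)^2$. Also $1-\alpha\le(1-\alpha/2)^2$.

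Hence each entry of $E^+-\operatorname{diag}(u_iz_i)$ is, in absolute value, at most $(1-\alpha/2)^2$ times the corresponding entry of $E$. It follows that

$$\delta^+\le\frac{0.4\,(1-\alpha/2)^2+w/2}{1-\alpha}=0.4+\frac{0.1\,\alpha^2+0.5\,n\alpha^2}{1-\alpha}\le0.4+\frac{0.6}{56}<0.411.$$

By (8), $X^+\succ0$. ■

### 4.2 The Corrector Step

**Lemma 4** *Let $\delta\le0.411$. After the corrector step, $t^+=t$, $X^+,S^+\succ0$ and $\delta^+\le0.35$.*

**Proof:** Here $t^+=1$ and $w=\sum_iE_{ii}^2/x_i\le\delta^2/(1-\delta)$. Since $\delta/(1-\delta)<0.7$ and $(1-\delta)\|z\|^2\le w$, we have $w\le0.7\,\delta$ and $\|z\|<0.7$.

For $i\ne j$ this gives $|h_{ij}|\le\|z\|/\sqrt2<\frac12$, so $|E^+_{ij}|\le\frac34|E_{ij}|$. On the diagonal, $E^+_{ii}=u_iz_i$. Summing the squares of all entries, we obtain

$$(\delta^+)^2\le(w/2)^2+(3\delta/4)^2\le(0.35^2+0.75^2)\,0.411^2<0.35^2.$$

By (8), $X^+\succ0$. ■

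### 4.3 The Main Result

The two lemmas yield Theorem 12 of [6].

**Theorem 5** *Let $\beta=0.4$ and $0<\alpha\le1/(8\sqrt n)$. The method of section 2 is well defined, and for every $k\ge0$,*

$$(X_k,y^k,S_k)\in N(t_k,\beta),\qquad t_{k+1}=(1-\alpha)t_k.$$

*For every $\epsilon>0$, we have $X_k\bullet S_k\le n\epsilon$ once $k\ge\alpha^{-1}\log(t_0/\epsilon)$. In particular, if $\alpha=c/\sqrt n$ with a fixed $c\in(0,1/8]$, then $O(\sqrt n\,|\log(\epsilon/t_0)|)$ iterations suffice.*

**Proof:** Suppose the $k$th iterate lies in $N(t_k,\beta)$. Both steps preserve the equality constraints. By Lemma 3 and then Lemma 4, the next iterate exists, lies in $N(t_{k+1},\beta)$, and has $t_{k+1}=(1-\alpha)t_k$. The first claims follow by induction. Finally,

$$X_k\bullet S_k=n(1-\alpha)^kt_0\le ne^{-\alpha k}t_0,$$

which gives the iteration count. ■

The $O(\sqrt n)$ count in [6] also presumes that $\alpha$ is of order $1/\sqrt n$. This cannot be avoided, because $t_k=(1-\alpha)^kt_0$ exactly.

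## 5 The Modified Corrector Step

Lin and Saigal also consider a corrector that reuses the coefficient matrix of the predictor. It replaces Step 2 by the following.

**Step 2′** Solve (5) with $X=X_k$, $S=S_k$ and $R=\bar t_kI-\bar X_k\bar S_k$. Add the solution, symmetrized as in (6), to $(\bar X_k,\bar y^k,\bar S_k)$.

### 5.1 A Fixed Step Length

The next result is Theorem 17 of [6].

**Theorem 6** *With Step 2′, the conclusions of Theorem 5 hold for $\beta=0.1$ and $0<\alpha\le1/(20\sqrt n)$, where now $c\in(0,1/20]$.*

**Proof:** We treat one iteration, drop the index $k$, and let the superscript $+$ denote its outcome. Use the coordinates of Lemma 1 for the predictor, so that $u,z,h,w$ refer to that step. This change of variables also respects Step 2′, whose right hand side transforms like $XS$.

Write $\operatorname{sym}B=(B+B^T)/2$. By (10), $\operatorname{sym}(\bar X\bar S)=(1-\alpha)X+F$, where

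$$F_{ii}=u_iz_i,\qquad F_{ij}=-h_{ij}(\alpha+h_{ij})E_{ij}\quad(i\ne j).$$

Let $U=X^+-X$ and $Z=S^+-I$. Adding the two linear systems and taking symmetric parts gives

$$U+\operatorname{sym}(XZ)=-\alpha I-E-F,\qquad U\bullet Z=0. \tag{11}$$

Both $E$ and $F$ have trace zero, so $nt^+=(X+U)\bullet(I+Z)=n(1-\alpha)$. This holds for every $\alpha\in(0,1)$.

Under our hypotheses, Lemma 2 gives $w\le1/400$ and $\|z\|<0.06$. Hence

$$\|F\|_F\le1/800+0.06\cdot0.11\cdot0.1<0.002.$$

The inner product of the first equation of (11) with $Z$ gives

$$0.9\,\|Z\|_F^2\le\operatorname{trace}(ZXZ)\le(0.05+0.1+0.002)\,\|Z\|_F.$$

Thus $\|Z\|_F<0.17$ and $S^+\succ0$.

By (11), $X^+=(1-\alpha)I-Z-G$, where $G=F+\operatorname{sym}(EZ)$ and $\|G\|_F\le0.019$. Since $Z$ commutes with $(I+Z)^{1/2}$,

$$E^+=-\alpha Z-Z^2-(I+Z)^{1/2}G\,(I+Z)^{1/2}.$$

(This cancellation is familiar from the logarithmic barrier method; see [2].) Therefore

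$$\|E^+\|_F\le(0.05+0.17)\,0.17+1.17\cdot0.019<0.06<0.1\,t^+.$$

By (8), the new iterate lies in $N(t^+,0.1)$. Induction finishes the proof as in Theorem 5. ■

### 5.2 An Adaptive Step Length

The implementable method of [6] finds, at each iteration, the largest $\hat\alpha\le1$ for which the predicted matrices are positive semidefinite. If $\hat\alpha=1$ it stops. The predicted point then has zero gap by Lemma 2, and so is optimal.

Otherwise it tries Steps 1 and 2′ with $\alpha=0.99\,\hat\alpha\,2^{-l}$ for $l=0,1,\dots$, and accepts the first outcome in $N((1-\alpha)t_k,\beta)$. (Step 5′ of [6] prints the old iterate as the point to be corrected. We read it as the predicted point, as equation (14) and the proof there require.) The following is Theorem 19 of [6].

**Theorem 7** *Let $\beta=0.1$, $n\ge2$ and $\epsilon>0$. Started as in Step 0, the adaptive method finds a feasible point with $X\bullet S\le n\epsilon$ within $O(\sqrt n\,\log n\,|\log(\epsilon/t_0)|)$ predictor and corrector steps.*

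**Proof:** Lemma 3 gives $\hat\alpha\ge1/(8\sqrt n)$. By Theorem 6, a trial can be rejected only if $\alpha>1/(20\sqrt n)$. Each iteration therefore makes at most $1+\lceil\log_2(20\sqrt n)\rceil$ trials and accepts some $\alpha>1/(40\sqrt n)$. As shown after (11), it multiplies $t$ by $1-\alpha$. Hence $\lceil40\sqrt n\,|\log(\epsilon/t_0)|\rceil$ iterations suffice. ■

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, "Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results", *SIAM Journal on Optimization*, 8 (1998), 746–768.

[2] E. de Klerk, *Aspects of Semidefinite Programming*, Kluwer Academic Publishers, Dordrecht, 2002.

[3] C. Helmberg, F. Rendl, R. J. Vanderbei and H. Wolkowicz, "An interior-point method for semidefinite programming", *SIAM Journal on Optimization*, 6 (1996), 342–361.

[4] M. Kojima, M. Shida and S. Shindoh, "Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs", *Mathematical Programming*, 80 (1998), 129–160.

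[5] M. Kojima, S. Shindoh and S. Hara, "Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices", *SIAM Journal on Optimization*, 7 (1997), 86–125.

[6] C.-J. Lin and R. Saigal, "A predictor corrector method for semi-definite linear programming", Technical Report 95-20, Department of Industrial and Operations Engineering, University of Michigan, October 1995, revised December 1995.

[7] S. Mizuno, M. J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming", *Mathematics of Operations Research*, 18 (1993), 964–981.

[8] R. D. C. Monteiro, "Primal-dual path-following algorithms for semidefinite programming", *SIAM Journal on Optimization*, 7 (1997), 663–678.

[9] R. D. C. Monteiro, "Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions", *SIAM Journal on Optimization*, 8 (1998), 797–812.

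[10] R. D. C. Monteiro and T. Tsuchiya, "Polynomiality of primal-dual algorithms for semidefinite linear complementarity problems based on the Kojima-Shindoh-Hara family of directions", *Mathematical Programming*, 84 (1999), 39–53.

[11] F. A. Potra and R. Sheng, "A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming", *SIAM Journal on Optimization*, 8 (1998), 1007–1028.

[12] M. J. Todd, K. C. Toh and R. H. Tütüncü, "On the Nesterov-Todd direction in semidefinite programming", *SIAM Journal on Optimization*, 8 (1998), 769–796.

[13] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[14] Y. Zhang, "On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming", *SIAM Journal on Optimization*, 8 (1998), 365–386.
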